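\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{A Corrected Regret Bound with a Short Proof for Online Shortest Path and Backpressure Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit adaptive routing in a multihop wireless network whose link statistics must be learned. The main theorem of Amar and Cohen (arXiv:2204.03620) gives an explicit logarithmic bound on the regret of their Online Learning for Shortest path and Backpressure (OLSB) algorithm. That theorem cannot be proved at full strength, because it is false. On a three-node network its bound is zero while the regret diverges, and for large values of the tuning parameter the regret can grow polynomially. We give a corrected bound, whose proof consists of one chain of inequalities and one union bound. When the queue differences are constant and the parameter is not too large, it yields the original formula for the pseudo-regret, with at most one negative coefficient replaced by zero. The same argument handles time-varying queues and identifies the exact parameter threshold for logarithmic expected regret. It also shows that the accumulated loss is almost surely logarithmic for every parameter value, provided the backlog does not diverge and no mean cost lies on a quantization threshold.
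\end{abstract}

\section{Introduction}

A wireless router has to keep its paths cheap and its queues short, often without knowing the quality of its links. The OLSB algorithm of Amar and Cohen \cite{AC} scores each path by its estimated cost, the length of an associated queue, and an exploration bonus. Its regret is measured against a genie that sees the same queues and knows the mean costs. Since the queues move, the genie's choice moves too. This paper determines which regret bounds hold in this setting, and proves them briefly. Our statements about \cite{AC} concern the arXiv version. We have not examined the text of the later journal version.

\subsection{Routing with Known Link Statistics}

Shortest path routing keeps costs low but can overload links. Backpressure routing spreads the load but can take long detours. Ying et al.\ \cite{Ying} combined the two by letting the source minimize a weighted sum of path length and backlog. The genie of \cite{AC} follows a rule of this form.

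\subsection{Online Learning with Unknown Link Statistics}

Online learning of shortest paths, without a backlog term, is studied in \cite{AK,LZ}. The analysis in \cite{AC} adapts the Upper Confidence Bound (UCB) proof of Auer, Cesa-Bianchi and Fischer \cite{ACF}. That proof compares each inferior action with one fixed best action and splits a wrong selection into three events. We use instead the standard optimism inequality, which bounds the loss in a slot by twice the bonus of the selected action (see, e.g., \cite{APS,LS}). It does not require a fixed best action. Logarithmic bounds with time-varying gaps also appear, for rested bandits, in \cite{Cortes}.

Our other tools have precedents as well. Adding slack to a confidence interval follows \cite[Ch.~8]{LS}, and integrating over loss levels is used in \cite{MM}. Salomon, Audibert and El Alaoui \cite{SAE} showed that UCB with too small a bonus has polynomial regret. Our lower bounds in Section~\ref{ssec:large} adapt their construction. Almost-sure regret bounds for ordinary bandits, based on the strong law and the law of the iterated logarithm, were obtained by Cowan and Katehakis \cite{CK}; see also \cite{FG}.

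\subsection{Main Results}

On the negative side, we disprove \cite[Theorem~1]{AC}. Its formula contains a negative term that can cancel the whole bound. It also overlooks the effects of the tuning parameter, of quantization, and of queue fluctuations. We give a counterexample for each.

On the positive side, we prove three bounds for the unmodified selection rule. Theorem~\ref{th:main} is the corrected finite-time bound, and Corollary~\ref{cor} expresses it in the constants of \cite{AC}. Theorem~\ref{th:queue} allows unbounded queues and reaches the exact parameter threshold. Theorem~\ref{th:as} holds almost surely for every parameter value. One observation makes a model of the queue dynamics unnecessary: queue lengths are integers, so a nonzero loss cannot be arbitrarily small.

\subsection{Organization}

Sections~\ref{sec:model} and~\ref{sec:alg} recall the model and the algorithm. Section~\ref{sec:perf} states the bounds, Section~\ref{sec:ex} gives the counterexamples, and Section~\ref{sec:conc} concludes. The Appendix proves the bounds.

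\section{System Model and Problem Statement}
\label{sec:model}

The network is a directed graph with node set $V$. In slot $t$, link $e$ has weight $w_e(t)\in[0,1]$. The weights are independent across links and i.i.d.\ over time. Those of slot $t$ are independent of the history up to and including the selection made in that slot.

Fix a flow, with candidate paths $1,\dots,L$, where $L\ge2$. Let $h$ be the largest number of links on a candidate path. The cost of path $i$ and its mean are
\[
C_i(t)=\frac1{|V|}\sum_{e\in i}w_e(t),\qquad \mu_i=E[C_i(t)].
\]
Thresholds $0=b_0<\dots<b_{M-1}<1<b_M$ divide the costs into levels, with $m(x)=\ell$ when $b_\ell\le x<b_{\ell+1}$. The source has one queue per level, holding $Q_\ell(t)\in\{0,1,2,\dots\}$ packets. These lengths may depend on the past in any way.

Given the tuning parameter $K>0$, define
\[
F_t(x)=Kx+Q_{m(x)}(t),\qquad
\Delta_i(t)=F_t(\mu_i)-\min_jF_t(\mu_j).
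\]
The genie selects a path with $\Delta_i(t)=0$. The learner tries to do the same without knowing the means.

Two notational inconsistencies in \cite{AC} are resolved here. We keep the factor $1/|V|$ throughout, since $m$ is defined only on $[0,1]$. We also let the genie choose among the $L$ candidates, as in its definition \cite[Eq.~(1)]{AC}, although some later formulas there range over all paths. In our counterexamples every path is a candidate.

\section{The OLSB Algorithm}
\label{sec:alg}

\subsection{Preprocessing}

The candidates form a barycentric spanner of the path set \cite{AK}, and each is sampled once at time $0$. Let $T_i(t)$ be the number of samples of path $i$ held at the start of slot $t$, and let $\bar C_i(t)$ be their average.

\subsection{Path selection at the source node}

In slot $t\ge1$ the source applies the Queue UCB rule
\begin{equation}
\label{eq:rule}
p_t\in\argmin_i\big\{F_t(\bar C_i(t))-c_i(t)\big\},
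\qquad c_i(t)=\sqrt{\frac{2\ln t}{T_i(t)}}.
\end{equation}
We call the minimized quantity the index of path $i$. New packets join queue $m(\bar C_{p_t}(t))$.

\subsection{Forwarding and feedback}

Packets then move by backpressure, which affects our analysis only through $Q_\ell(t)$. As in the proof in \cite{AC}, each selection yields one sample $C_{p_t}(t)$ of the selected path, available in the next slot. Thus $1\le T_i(t)\le t$, and $T_i(t)$ takes a different value at each selection of path $i$.

\section{Performance Analysis}
\label{sec:perf}

Write $r_t=\Delta_{p_t}(t)$ for the loss in slot $t$. The regret of \cite{AC} and the corresponding pseudo-regret are
\[
R_n=E\sum_{t=1}^n\Big(F_t(C_{p_t}(t))-\min_jF_t(\mu_j)\Big),
\qquad \bar R_n=E\sum_{t=1}^n r_t .
\]
Let $\eta_\ell$ be the mean length of queue $\ell$, and put
\begin{gather*}
\theta_i=K\mu_i+\eta_{m(\mu_i)},\qquad
\Delta_i^{\min}=\min_{j\ne i}\theta_j-\theta_i,\\
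\Psi_i=\theta_i-K\min_{j\ne i}\mu_j-\min_{j\ne i}\eta_{m(\mu_j)}.
\end{gather*}
Theorem~1 of \cite{AC} asserts that, for all $n$, $R_n$ is at most
\begin{equation}
\label{eq:claim}
8\sum_{i:\,\Delta_i^{\min}\ne0}\frac{\Psi_i\ln n}{(\Delta_i^{\min})^2}
+(L-1)\Big(1+\frac{\pi^2}3\Big)\sum_{i=1}^L\Psi_i .
\end{equation}
Section~\ref{sec:ex} refutes this. The corrected statement needs two ingredients.

First, gaps must be measured slot by slot. Fix constants $\delta_i>0$ and $\psi_i\in[0,\infty]$ such that, for all $t$,
\begin{equation}
\label{eq:gaps}
\Delta_i(t)=0\quad\text{or}\quad\delta_i\le\Delta_i(t)\le\psi_i .
\end{equation}
Such constants always exist. Indeed, $\Delta_i(t)$ belongs to the set $\bigcup_j\big(K(\mu_i-\mu_j)+\mathbb Z\big)$. This set has a least positive element, which serves as $\delta_i$ for every queue process.

Second, bounds in expectation require control of how estimation errors affect the index. Let $I_i$ be the smallest interval containing all possible costs of path $i$. Suppose that, for a constant $\Lambda>0$,
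\begin{equation}
\label{eq:lip}
|F_t(x)-F_t(\mu_i)|\le\Lambda|x-\mu_i|
\quad\text{for all $t$, $i$ and $x\in I_i$},
\end{equation}
and set $\kappa=\Lambda\sqrt h/|V|$. This condition holds in each of the following cases.
\begin{itemize}
\item[(A)] Each $I_i$ lies within one level, and the queues are arbitrary. Then $\Lambda=K$ works, so $\kappa<K/\sqrt{|V|}$. Moreover $R_n=\bar R_n$, because $F_t$ is affine on each $I_i$ and $C_{p_t}(t)$ has conditional mean $\mu_{p_t}$.
\item[(B)] The queue lengths differ from one another by at most $B$, and every $\mu_i$ is at distance at least $\gamma>0$ from $b_1,\dots,b_{M-1}$. Then $\Lambda=K+B/\gamma$ works, because $m(x)\ne m(\mu_i)$ implies $|x-\mu_i|\ge\gamma$.
\end{itemize}

\begin{theorem}
\label{th:main}
If \eqref{eq:lip} holds with $\kappa\le1$, then for all $n\ge1$,
\[
\bar R_n\le 8\sum_{i=1}^L\frac{\psi_i\ln n}{\delta_i^2}
+\Big(1+\frac L2\Big)\max_i\psi_i .
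\]
\end{theorem}

The proof in \cite{AC} replaces queue lengths by their means. When that replacement leaves all queue differences unchanged, we recover its constants.

\begin{corollary}
\label{cor}
Suppose in addition that
$Q_{m(\mu_i)}(t)-Q_{m(\mu_j)}(t)=\eta_{m(\mu_i)}-\eta_{m(\mu_j)}$
for all $i,j,t$. Then $\bar R_n$ is at most \eqref{eq:claim} with each $\Psi_i$ replaced by $\Psi_i^+=\max(\Psi_i,0)$. At most one $\Psi_i$ is changed.
\end{corollary}

The next bound needs no upper limit on the gaps. In case (A), it bounds $R_n$ uniformly over all queue processes, stable or not.

\begin{theorem}
\label{th:queue}
If \eqref{eq:lip} holds with $\kappa\le2$, then for all $n\ge1$,
\[
\bar R_n\le\frac{192\,L\,(1+\ln n)}{\min_i\delta_i}.
\]
\end{theorem}

The threshold $2$ cannot be raised (Section~\ref{ssec:large}). For larger $\kappa$, one can multiply the bonus in \eqref{eq:rule} by any $a\ge\kappa$. This amounts to dividing $F_t$, $\Lambda$, $\delta_i$ and $\psi_i$ by $a$. The proofs use only the properties \eqref{eq:gaps} and \eqref{eq:lip} of $F_t$, so both theorems then hold with $8a^2$ and $192a^2$ in place of $8$ and $192$.

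Along sample paths, neither rescaling nor condition \eqref{eq:lip} is needed.

\begin{theorem}
\label{th:as}
Let $K>0$ be arbitrary, and suppose that no $\mu_i$ equals one of $b_1,\dots,b_{M-1}$. Almost surely, either $\max_\ell Q_\ell(t)\to\infty$, or there is a finite random $W$ such that, for all $n\ge2$,
\[
\sum_{t=1}^n r_t\le W+
\sum_{i=1}^L\min\Big\{\frac{8\psi_i}{\delta_i^2},\frac{16}{\delta_i}\Big\}\ln n .
\]
\end{theorem}

By Fatou's lemma, the first alternative has probability zero if the mean queue lengths stay bounded. All four results are proved in the Appendix.

\section{Counterexamples}
\label{sec:ex}

Unless stated otherwise, we use a triangle with paths $1=(s,d)$ and $2=(s,v,d)$, and with the same weight distribution on all three links. The paths share no link, so both belong to the spanner.

When all costs lie in one level, the queue term cancels from the selection rule and from the regret. Such examples hold under any queue dynamics, including those of OLSB. The examples with two levels prescribe the queue lengths. They limit what can be proved without using the dynamics, which neither \cite{AC} nor this paper does.

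\subsection{The Stated Bound Can Be Zero}

Let all weights equal $1$ and let $K=1$. Take any quantizer that puts $\mu_1=1/3$ and $\mu_2=2/3$ in the same level. Then
\[
\Psi_1=-\tfrac13,\qquad\Psi_2=\tfrac13,\qquad
(\Delta_1^{\min})^2=(\Delta_2^{\min})^2=\tfrac19,
\]
so \eqref{eq:claim} equals zero for every $n$.

Slot $1$ selects path $1$. In slot $2$, the two indices without their common queue term are
\[
\tfrac13-\sqrt{\ln2}\approx-0.499,\qquad
\tfrac23-\sqrt{2\ln2}\approx-0.511 .
\]
Hence path $2$ is selected, and $R_n\ge1/3$ for all $n\ge2$. This disproves \cite[Theorem~1]{AC}.

In fact $R_n\to\infty$. If path $2$ were selected only finitely often, its index would tend to $-\infty$ and that of path $1$ to $1/3$, which contradicts \eqref{eq:rule}.

\subsection{The Regret Can Be Polynomial}
\label{ssec:large}

Let the weights be Bernoulli$(1/4)$, so that $\mu_1=1/12$ and $\mu_2=1/6$. Use two levels with $b_1=1/4$, and let $Q_1(t)-Q_0(t)=B\ge0$. The calculation for $B=0$ applies equally to a single level. Fix $n$, and put
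\[
k=\Big\lfloor\frac{2\ln n}{(B+K/12)^2}\Big\rfloor+1 .
\]
With probability $4^{-k}$, the first $k$ samples of path $1$ all equal $1/3$. Independently, with probability at least $1/3$, every running average of path $2$ is below $1/4$. This follows from Doob's inequality for reversed martingales: the running averages $\bar X_j$ of nonnegative i.i.d.\ variables with mean $\mu$ satisfy $\Pr(\sup_j\bar X_j\ge x)\le\mu/x$.

Suppose both events occur, and subtract $Q_0(t)$ from the indices. The index of path $2$ is always below $K/4$. When $T_1(t)=k$ and $t\le n$, the index of path $1$ is
\[
K/3+B-\sqrt{2\ln t/k}>K/4 .
\]
So path $1$ is selected fewer than $k$ times in the first $n$ slots. Each other slot loses $K/12$. Since $288\ln4<400$,
\[
\bar R_n\ge\frac K{36}\,4^{-k}(n-k)
=\Omega\big(n^{1-400/(K+12B)^2}\big).
\]

\emph{The parameter $K$ matters.} A single level and $K=40$ give $R_n=\bar R_n=\Omega(n^{3/4})$. Thus no change of constants makes \eqref{eq:claim} valid for all $K$.

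\emph{Quantization matters.} Taking $K=1$ and $B=2$ gives $\bar R_n=\Omega(n^{9/25})$. Furthermore, the cost of either path falls in level $1$ with probability at least $1/4$. Hence $R_n\ge Bn/4$ for every selection rule, including the genie's. This is why we bound $\bar R_n$ outside case (A).

\emph{The threshold $\kappa=2$ is exact.} Take four nodes, two disjoint two-link paths and a single level, so that $\kappa^2=K^2/8$. For $0<\epsilon<1/2$, give path $1$ Bernoulli$(1/2)$ weights and path $2$ constant weights $1/2+\epsilon^2$. Put
\[
k=\Big\lfloor\frac{\ln n}{\kappa^2(\epsilon-\epsilon^2)^2}\Big\rfloor+1,
\quad\text{so that}\quad
\sqrt{\frac{2\ln n}k}<\frac{K(\epsilon-\epsilon^2)}2 .
\]
If the first $2k$ weights seen on path $1$ average at least $1/2+\epsilon$, that path is again selected fewer than $k$ times. By Cram\'er's theorem, this has probability $e^{-2k(D+o(1))}$, where $D=2\epsilon^2+O(\epsilon^4)$ is the relative entropy of Bernoulli$(1/2+\epsilon)$ with respect to Bernoulli$(1/2)$. Therefore
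\[
R_n\ge n^{1-\alpha-o(1)},\qquad
\alpha=\frac{2D}{\kappa^2(\epsilon-\epsilon^2)^2}.
\]
As $\epsilon\to0$, $\alpha\to4/\kappa^2$. For each $\kappa>2$, a small fixed $\epsilon$ thus gives polynomial regret.

\subsection{Mean Gaps Cannot Replace Slotwise Gaps}

Return to the triangle with unit weights. Take $K=3/10$ and two levels with $b_1=1/2$, so that case (A) holds with $\kappa<1$. Let $Q_0(t)=0$, and let $Q_1(t)$ alternate between $0$ and $2$, with the phase set by a fair coin. Then $\eta_1=1$ and $\Psi_2=|\Delta_2^{\min}|=11/10$. With $\Psi_i^+$ in place of $\Psi_i$, expression \eqref{eq:claim} equals $(80/11)\ln n+O(1)$.

Every selection of path $2$ loses at least $1/10$. If there are more than $n/8$ such selections by slot $n$, the total loss exceeds $n/80$. Otherwise, for large $n$, path $1$ is selected in some slot $t\in(n/2,n]$ in which both queues are empty. In that slot $T_1(t)\ge3n/8$, so \eqref{eq:rule} gives
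\[
c_2(t)\le\tfrac1{10}+c_1(t)=\tfrac1{10}+o(1).
\]
This means $T_2(t)\ge(200-o(1))\ln n$. In both cases the total loss is at least $(20-o(1))\ln n$. So the queue hypothesis of Corollary~\ref{cor} cannot be dropped.

\section{Conclusion}
\label{sec:conc}

The regret bound stated in \cite{AC} is false, but a corrected version follows from comparing the algorithm with the genie one slot at a time. Logarithmic pseudo-regret is guaranteed for $\kappa\le2$ and can fail for every larger $\kappa$. An almost-sure logarithmic bound holds for every $K$ under the conditions of Theorem~\ref{th:as}. These results use the feedback model and shared-queue benchmark of the original analysis. They do not address delayed acknowledgments or network stability.

\section{Appendix}

Let $\bar X_{j,k}$ be the average of the first $k$ samples of path $j$, so that $\bar C_j(t)=\bar X_{j,T_j(t)}$. Fresh weights are independent of the past, so the weight vectors seen on successive uses of a path are i.i.d. If a path is used only finitely often, we extend its sequence by independent copies.

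Hoeffding's inequality \cite{Hoeffding} states that a sum of $N$ independent variables in $[0,a]$ deviates from its mean by more than $x$ with probability at most $2e^{-2x^2/(Na^2)}$. Taking $N\le kh$ and $a=\Lambda/(k|V|)$ gives
\begin{equation}
\label{eq:hoef}
\Pr\big(\Lambda|\bar X_{j,k}-\mu_j|>x\big)\le2e^{-2kx^2/\kappa^2}.
\end{equation}

\subsection{Proof of Theorem~\ref{th:main}}

Call slot $t$ \emph{accurate} if $|F_t(\bar C_j(t))-F_t(\mu_j)|\le c_j(t)$ for all $j$. If an accurate slot $t\le n$ selects path $i$, then for every $j$,
\begin{equation}
\label{eq:chain}
F_t(\mu_i)-2c_i(t)\le F_t(\bar C_i(t))-c_i(t)
\le F_t(\bar C_j(t))-c_j(t)\le F_t(\mu_j).
\end{equation}
Thus $r_t\le2c_i(t)$, and a nonzero loss forces $T_i(t)\le8\ln n/\delta_i^2$. Each value of $T_i(t)$ occurs at no more than one selection of $i$. So the accurate slots that select $i$ lose at most $8\psi_i\ln n/\delta_i^2$ in total.

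If slot $t$ is inaccurate, then \eqref{eq:lip} gives $\Lambda|\bar X_{j,k}-\mu_j|>\sqrt{2\ln t/k}$ for some $j\le L$ and $k\le t$. By \eqref{eq:hoef} and $\kappa\le1$, this has probability at most $Lt\cdot2t^{-4}$. The expected number of inaccurate slots is therefore at most $1+2L\sum_{t\ge2}t^{-3}\le1+L/2$. Each of them loses at most $\max_i\psi_i$. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor}}

Here $\Delta_i(t)=\theta_i-\min_j\theta_j$ for all $t$. By definition, $\Psi_i\ge\theta_i-\min_{j\ne i}\theta_j=-\Delta_i^{\min}$. So $\Psi_i$ can be negative only if $i$ is the unique best path. A suboptimal path has $\Delta_i(t)=|\Delta_i^{\min}|\le\Psi_i$. Apply Theorem~\ref{th:main} with $(\delta_i,\psi_i)=(|\Delta_i^{\min}|,\Psi_i)$ for the suboptimal paths and $(\delta_i,\psi_i)=(1,0)$ for the others. Finally, $1+L/2\le(L-1)(1+\pi^2/3)$ for $L\ge2$. \hfill$\blacksquare$

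\subsection{Proof of Theorem~\ref{th:queue}}

For $u>0$, let $N(u)$ count the slots $t\le n$ with $r_t\ge u$. Relax the definition of accuracy to allow errors up to $c_j(t)+u/4$. In an accurate slot, the chain \eqref{eq:chain} now gives $r_t\le2c_{p_t}(t)+u/2$. Hence $r_t\ge u$ forces $T_{p_t}(t)\le32\ln n/u^2$, and accurate slots contribute at most $32L\ln n/u^2$ to $N(u)$.

By \eqref{eq:lip}, \eqref{eq:hoef} and $\kappa\le2$, slot $t$ is inaccurate with probability at most
\[
2L\sum_{k\ge1}\exp\Big(-\frac k2\Big(\sqrt{\frac{2\ln t}k}+\frac u4\Big)^2\Big)
\le\frac{2L}t\sum_{k\ge1}e^{-ku^2/32}\le\frac{64L}{tu^2}.
\]
Summing over $t\le n$ gives $E[N(u)]\le A/u^2$, where $A=96L(1+\ln n)$. No loss lies strictly between $0$ and $\delta=\min_i\delta_i$, so
\[
\bar R_n=\int_0^\infty E[N(u)]\,du
=\delta E[N(\delta)]+\int_\delta^\infty E[N(u)]\,du\le\frac{2A}\delta .
\]
\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:as}}

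Each pair $(p_t,T_{p_t}(t))$ occurs at most once, so $T_{p_t}(t)\to\infty$. If some path $j$ is selected only finitely often, then \eqref{eq:rule} gives
\[
K+\max_\ell Q_\ell(t)\ge F_t(\bar C_j(t))\ge c_j(t)-c_{p_t}(t)\longrightarrow\infty,
\]
which is the first alternative. We may therefore assume that $T_j(t)\to\infty$ for all $j$.

The law of the iterated logarithm for bounded i.i.d.\ variables gives $|\bar X_{j,k}-\mu_j|=O(\sqrt{\ln\ln k/k})$ almost surely. No mean lies on a boundary between levels, and $T_j(t)\le t$. So for all large $t$ and all $j$,
\[
m(\bar C_j(t))=m(\mu_j),\qquad K|\bar C_j(t)-\mu_j|\le c_j(t).
\]
Hence only finitely many slots are inaccurate, in the sense used for Theorem~\ref{th:main}. Let $W$ be their total loss.

The chain \eqref{eq:chain} does not use \eqref{eq:lip}. It shows, as before, that the accurate slots $t\le n$ selecting path $i$ lose at most $8\psi_i\ln n/\delta_i^2$. It also bounds their total loss by
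\[
\sum_{1\le k\le8\ln n/\delta_i^2}\sqrt{\frac{8\ln n}k}\le\frac{16\ln n}{\delta_i}.
\]
Taking the smaller bound and summing over $i$ proves the theorem. \hfill$\blacksquare$

\end{document}
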